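# Teachability of deterministic context-free languages in terms of thickness and separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study which deterministic pushdown automata (DPDAs, accepting by empty stack) can be taught with examples polynomial in their size and thickness. These two parameters do not suffice: stack uniform DPDAs with two states and thickness 3 need exponentially long examples, for every learner. The missing parameter is the *separation* of the language, the length of the suffixes needed to tell apart inequivalent short prefixes. We prove that two inequivalent DPDAs differ on a word of length at most $h+s$, where $h$ is polynomial in size and thickness and $s$ is the larger of their separations on prefixes of length $h$. Hence every class of DPDAs with polynomial separation has polynomial teaching sets. The converse holds for classes closed under restarting from a reachable configuration. For real-time DPDAs, a single learner needs only examples polynomial in the size, thickness and separation of the target itself. This learner runs in polynomial time with polynomial advice. The teacher's time is not bounded.

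## 1. Introduction

In the teaching model of Goldman and Mathias [2], a teacher chooses examples, an adversary adds further correct examples, and the learner must identify the target. De la Higuera [3] related this model to characteristic samples. He also observed that it fails for simple deterministic grammars, because a small grammar may generate only long words.

Tajima [1] therefore allowed the examples to be polynomial in the *thickness* of the grammar as well as its size, and studied stack uniform simple deterministic grammars in this setting. A criterion of the same kind is known as identification in polynomial time and thick data [4]. Efficient learning methods are known, in several models, for particular deterministic families. These include simple languages [5,6], deterministic linear languages [7] and one-counter languages [8]. Kuriyama [9] shows that thickness does not always bound the data required by a particular distributional learner. To our knowledge, it was not known whether the criterion holds for deterministic context-free languages in general, or what should replace it.

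We answer both questions for the size of teaching sets. The criterion already fails for stack uniform automata with two states (Theorem 5). The reason is that two short prefixes can be inequivalent although only a very long suffix shows it. Our main result is that this is the only obstacle (Theorems 10 and 11). For finite automata, the corresponding fact underlies the testing method of Vasilevskii and Chow [10]. A pushdown language can have infinitely many residuals, and two automata for it can use their stacks in unrelated ways. Even so, it is enough to separate prefixes of polynomial length.

It follows that a class of DPDAs closed under restarts has polynomial teaching sets exactly when it has polynomial separation (Theorem 15). For all real-time DPDAs we obtain one learner whose sample bound depends only on the target (Theorem 13). Our polynomial time learners are non-uniform, and we do not claim a polynomial time teacher.

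Several ideas come from earlier work. Sénizergues [11] compared deterministic languages by testing the rewriting rules of one in the other, and used linear dependence of languages to decide DPDA equivalence [12]. The dimension argument over a skew field follows Harju and Karhumäki [13]. Our learner uses randomly chosen consistent hypotheses, in the spirit of [16], and examples that encode hypotheses, as discussed in [17].

## 2. Preliminaries

The alphabet $\Sigma$ has at least two letters and is known to the learner. Words are ordered by length and then lexicographically. The symbol $<$ and the word "least" refer to this order, which is compatible with concatenation. The *residual* of $L$ by $x$ is $x^{-1}L=\{t\mid xt\in L\}$.

We identify a language with its characteristic series in the ring $\mathbb Q\langle\langle\Sigma\rangle\rangle$ of noncommutative power series. The *order* of a series is the length of a shortest word with nonzero coefficient. It is additive under products. By the Malcev–Neumann construction, this ring embeds in a skew field [14].

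A DPDA $M$ has states $Q$, stack symbols $\Gamma$ and an initial configuration $q_0Z_0$. A pair $pX\in Q\Gamma$ is a *mode*. Each mode has either

- a single rule $pX\xrightarrow{\varepsilon}q$, or
- for each $a\in\Sigma$, at most one rule $pX\xrightarrow{a}q\beta$, where $|\beta|\le2$.

The top of the stack is on the left. We write $L(q\alpha)$ for the set of words that empty the stack from $q\alpha$, and $L(M)=L(q_0Z_0)$. This standard normal form accepts exactly the prefix-free deterministic context-free languages, so it covers every deterministic context-free language with an end marker [12,18].

A DPDA is *real-time* if it has no $\varepsilon$-rule. A real-time DPDA is *stack uniform* if $|\beta|$ depends only on $a$ [19]. One-state real-time DPDAs are the simple deterministic grammars in 2-standard form.

Let $[pXq]$ be the set of words that lead from $pX$ to $q$ with empty stack. For fixed $pX$, these sets are disjoint and their union is prefix-free. We have

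$$L(pX\gamma)=\sum_{q\in Q}[pXq]\cdot L(q\gamma). \tag{1}$$

If a run from $q_0Z_0$ reads $u$ and ends in the configuration $c$, then $u^{-1}L(M)=L(c)$.

**Definition 1** The *thickness* of $M$ is the maximum, over the nonempty sets $[pXq]$, of the length of a shortest member. We call $M$ *$N$-bounded* if its thickness and the length of its binary code are at most $N$. The code lists the full transition table, so there are at most $N$ modes, $N$ letters and $N$ rules.

The triples $[pXq]$ are the nonterminals of the usual grammar for $M$. If $M$ has thickness $\tau$, this grammar has thickness between $\tau$ and $2\tau+1$ in the sense of [1]. For an $N$-bounded DPDA, (1) gives:

$$\text{a nonempty } L(q\alpha) \text{ contains a word of length at most } N|\alpha|. \tag{2}$$

**Definition 2** A *sample* of $L$ is a finite set $S$ of words labelled by their membership in $L$. Its size is $\|S\|=\sum_{w\in S}(|w|+1)$. A *learner* is a map from samples to hypotheses. A sample $T$ of $L$ is *characteristic*, or a *teaching set*, if the learner returns a hypothesis for $L$ on every sample $S\supseteq T$ of $L$.

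A class of DPDAs *has polynomial samples* if, for some learner, every $N$-bounded member has a characteristic sample of size polynomial in $N$. A learner is *efficient with advice* if it runs in polynomial time when given a string of polynomial length that depends only on $\Sigma$ and $\|S\|$.

A class that is teachable in polynomial examples in the sense of [1] has polynomial samples. The following observation is standard [3].

**Lemma 3** If $L_0\ne L_1$ have characteristic samples $T_0,T_1$ for the same learner, then $T_0\cup T_1$ contains a word on which $L_0$ and $L_1$ differ.

**Proof:** Otherwise $T_0\cup T_1$ is a sample of both languages, and the learner must return both on it. ∎

## 3. Thickness and separation

**Definition 4** The *separation* $s_L(j)$ is the least $s\ge 0$ with the following property. Whenever $|x|,|x'|\le j$ and $x^{-1}L\ne x'^{-1}L$, the two residuals differ on a word of length at most $s$.

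Separation depends only on the language. For a regular language, it is smaller than the number of states of the minimal automaton.

**Theorem 5** For every $n\ge1$ there are two stack uniform DPDAs with two states, four letters, $O(n)$ rules and thickness 3 whose languages differ in exactly one word, of length $2^{n+1}+1$. Hence no class containing these automata has polynomial samples.

**Proof:** The automaton $M_i$, for $i\in\{0,1\}$, has states $0,1$ and initial configuration $0S$. Its rules are the following, where $p$ ranges over both states:

$$
\begin{array}{ll}
0S\xrightarrow{a}iX_nZ, & 1Z\xrightarrow{e}1,\\
pX_k\xrightarrow{a}pX_{k-1}X_{k-1}\quad(1\le k\le n),\qquad & pX_0\xrightarrow{e}p,\\
pX_k\xrightarrow{b}0\quad(0\le k\le n), & pX_k\xrightarrow{c}1\quad(0\le k\le n).
\end{array}
$$

Both automata are stack uniform. Each $[pX_kq]$ contains $b$ or $c$, the set $[1Z1]$ contains $e$, and a shortest word of $[0S1]$ is $ace$. All other triples are empty, so the thickness is 3.

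Until $Z$ is exposed, the stack does not depend on the state. If $b$ or $c$ has been read by then, the state is determined by the last such letter, and the two automata agree.

Otherwise the input so far is $at_n$, where $t_0=e$ and $t_k=at_{k-1}t_{k-1}$, and $M_i$ is in state $i$. Thus the languages differ exactly in $at_ne$, and $|t_n|=2^{n+1}-1$. Lemma 3 gives the last claim. ∎

The grammars of these automata are strict deterministic, hence LR(0) and unambiguous [18]. None of these grammar classes is therefore teachable in polynomial examples, whatever the learner's running time or form of hypothesis.

**Example 6** In either automaton, $aab$ leads to $0X_{n-1}Z$ and $aac$ leads to $1X_{n-1}Z$. Only $t_{n-1}e$ separates these configurations, so $s_L(3)\ge2^n$.

This cannot happen with one state. We include a proof to show that two states are necessary in Theorem 5. It follows the unique decomposition method of Hirshfeld, Jerrum and Moller [15], and we do not claim it as new.

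**Proposition 7** If $M$ is a one-state real-time $N$-bounded DPDA, then $s_{L(M)}(j)\le N(j+2N+2)$.

**Proof:** Omit the state, and delete the symbols with empty language together with the rules that mention them. Let $\nu(\alpha)$ be the order of $L(\alpha)$. For $k\ge1$, write $\alpha\sim_k\beta$ if $\nu(\alpha)=\nu(\beta)$ and $L(\alpha)-L(\beta)$ has order at least $\nu(\alpha)+k$. Since order is additive, $\sim_k$ is a cancellative congruence.

List the symbols by nondecreasing $\nu$. Call a symbol *$k$-prime* if it is not $\sim_k$-equivalent to a word of earlier symbols. Every stack word is equivalent to a word of $k$-primes.

This word is unique. Otherwise, after cancelling, we have two words of primes $X\alpha\sim_kY\beta$ with $X$ earlier than $Y$. A shortest word of $X$ leads from $Y$ to some $\gamma$ with $\nu(\gamma)=\nu(Y)-\nu(X)$. Taking residuals gives $\alpha\sim_k\gamma\beta$, and cancellation gives $Y\sim_kX\gamma$. This contradicts the primality of $Y$.

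The set of primes grows with $k$. By uniqueness, two of the congruences coincide if they have the same primes. Put $g=2N+1$. The first symbol is always prime, so the relations $\sim_k$ and $\sim_{k+g}$ coincide for some $k\le Ng$.

Suppose that $\alpha\sim_{k+g}\beta$ and $\alpha\xrightarrow{a}\alpha'$. Since $\nu(\alpha')\le\nu(\alpha)+2N-1$, there is a move $\beta\xrightarrow{a}\beta'$ with $\alpha'\sim_k\beta'$. Hence $\sim_k$ is preserved by reading letters, and it implies equality of languages.

After at most $j$ letters, the stack has order at most $N(j+1)$. Two distinct residuals, one of which may be empty, therefore differ on a word of length at most $N(j+1)+Ng$. ∎

## 4. Short counterexamples

In this section all automata are $N$-bounded. We use the following constants, which we have not tried to optimize:

$$D=14N^8,\qquad K=3N^3D,\qquad h=h(N)=6DK.$$

**Definition 8** A *block* of a run is a part that starts in a configuration $pX\gamma$ and ends when the stack first equals $\gamma$. If the state is then $q$, the word of the block lies in $[pXq]$. The length of a block is the length of its word. The block is *least* if its word is the least one in $[pXq]$.

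A *step* from the mode $pX$ is one of the following.

1. A rule $pX\xrightarrow{a}qY$. It reads $a$ and leads to $qY$.
2. A rule $pX\xrightarrow{a}qYZ$. It reads $a$, leads to $qY$ and *stores* $Z$.
3. A rule $pX\xrightarrow{a}qYZ$ followed by a block with word $y\in[qYr]$. It reads $ay$ and leads to $rZ$.

A step is *tight* unless it is of the third kind and its block is not least.

A least block has length at most $N$, and all blocks inside it are least. A sequence of steps from $q_0Z_0$ to $pX$ that stores $Z_1,\dots,Z_k$ is a run ending in $pXZ_k\cdots Z_1$.

Conversely, every run from $q_0Z_0$ that ends with a nonempty stack splits uniquely into steps. A use of $pX\xrightarrow{a}qYZ$ begins a step of the third kind if the run later exposes this $Z$, and is a step of the second kind otherwise. We call this sequence the *spine* of the run. Every block of the run lies inside a step of the third kind.

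The next lemma shortens a prefix while preserving an inequality between residuals. Its bound does not depend on the length of the words that witness the inequality.

**Lemma 9** Let $R$ be a nondeterministic finite automaton with at most $2N^4$ states, and let $|v|,|v'|\le3N^2$. Suppose that a run of $M$ from $q_0Z_0$ reads a word of $L(R)$ and has no block longer than $K$. Suppose also that it ends in a configuration $c=pX\gamma$ satisfying one of the conditions

- (a) $v^{-1}L(c)\ne v'^{-1}L(c)$,
- (b) $v^{-1}L(c)\ne\emptyset$.

Then some word of $L(R)$ of length at most $D(K+1)$ leads $M$ to a configuration $pX\gamma^\circ$ with $|\gamma^\circ|\le D$ that satisfies the same condition.

**Proof:** Let $E$ be the set of suffixes of $v$ and $v'$, so that $|E|\le7N^2$. For a stack word $\delta$, let $z(\delta)$ be the column vector indexed by $Q\times E$ with entries

$$z(\delta)_{q,y}=y^{-1}L(q\delta).$$

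For every $Y\in\Gamma$ there is a matrix $A_Y$ of power series such that $z(Y\delta)=A_Yz(\delta)$ for all $\delta$. To see this, fix $(q,y)$ and use (1).

- If $y=y_1y_2$ with $y_1\in[qYr]$, then $z(Y\delta)_{q,y}=z(\delta)_{r,y_2}$.
- If $y$ has no such prefix, then $z(Y\delta)_{q,y}=\sum_r\bigl(y^{-1}[qYr]\bigr)\,z(\delta)_{r,\varepsilon}$.

Form a graph whose vertices are the pairs of a mode of $M$ and a state of $R$. An edge consists of a step that reads at most $K+1$ letters and a path of $R$ on the same word. Label the edge by $A_Z$ if the step stores $Z$, and by the identity matrix otherwise. The given run yields a path from the initial vertex to a vertex $g^*=(pX,f)$ with $f$ accepting.

Embed the series in a skew field. For a vertex $g$, consider the paths with at most $k$ edges from the initial vertex to $g$. Let $V_g^k$ be the right vector space spanned by the vectors $z(\delta)$, where $\delta$ is the stack stored along such a path.

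These spaces grow with $k$. Moreover, $V_g^{k+1}$ is the sum of $V_g^0$ and the spaces $AV_{g'}^k$, taken over all edges $g'\to g$ with label $A$. Once none of the spaces grows, none of them ever grows again. Their total dimension is at most

$$(N\cdot2N^4)(N\cdot7N^2)=D.$$

They are therefore stable from $k=D$ on, and $z(\gamma)\in V_{g^*}^D$.

Each of (a) and (b) says that $bA_Xz(\gamma)\ne0$ for a fixed row vector $b$. The map $z\mapsto bA_Xz$ is right linear, so it is nonzero on some generator $z(\gamma^\circ)$ of $V_{g^*}^D$. The corresponding path has at most $D$ edges and gives the required word. ∎

**Theorem 10** Let $M,M'$ be $N$-bounded DPDAs with distinct languages $L,L'$. Then $L$ and $L'$ differ on a word of length at most

$$h+\max\{s_L(h),\,s_{L'}(h)\}.$$

**Proof:** Let $w$ be the least word on which they differ, and assume $|w|>N$. Run both automata on $w$ as far as possible. One of them accepts, and its whole run is a block that is not least.

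Among the blocks of the two runs that are not least, take those that end at the earliest input position. Of these, choose one with the fewest moves. By symmetry, we may assume that it belongs to $M'$. Write $w=uvt$, where $v\in[pXq]$ is the word of this block, and let $v'<v$ be the least word of $[pXq]$.

The mode $pX$ has no $\varepsilon$-rule, so $v$ and $v'$ are nonempty. The blocks properly inside the chosen block are least, so $|v|\le2N+1$. All blocks of either run that end within $u$ are least.

The automaton $M'$ gives the same answer on $uvt$ and $uv't$. The two automata agree on $uv't$, because $uv't<w$. Hence exactly one of $uvt$ and $uv't$ lies in $L$. In particular, $M$ reads $u$ and reaches a configuration with nonempty stack that satisfies condition (a).

Let $R$ be the finite automaton that spells out the tight steps of $M'$, starts in the initial mode of $M'$ and accepts in the mode $pX$. There are at most $N^2$ tight steps of the third kind, each needing at most $N$ intermediate states. Thus $R$ has at most $N+N^3$ states. It accepts $u$.

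Lemma 9 gives $u^\circ\in L(R)$ such that

$$(u^\circ v)^{-1}L\ne(u^\circ v')^{-1}L,\qquad |u^\circ v'|\le|u^\circ v|\le h.$$

Choose a word $t^\circ$ of length at most $s_L(h)$ on which these residuals differ. The word $u^\circ$ leads $M'$ to the mode $pX$, so $M'$ gives the same answer on $u^\circ vt^\circ$ and $u^\circ v't^\circ$. The languages $L$ and $L'$ therefore differ on one of these two words. ∎

If $M'$ is real-time, its separation is not needed.

**Theorem 11** Let $M,M'$ be $N$-bounded DPDAs with distinct languages $L,L'$, and let $M'$ be real-time. Then $L$ and $L'$ differ on a word of length at most $h+s_L(h)$.

**Proof:** We may assume that $L$ and $L'$ agree on all words of length at most $h$.

Call a word *lean* if the following hold.

- $M'$ reads it and ends with a nonempty stack.
- All steps of its spine are tight.
- Among any $N$ consecutive steps, at least one stores a symbol.

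Let $R$ be the finite automaton that spells out such sequences of steps. It remembers the mode and the number of steps since a symbol was last stored, and it has at most $N^2+N^4\le 2N^4$ states. We choose its accepting states separately in each use of Lemma 9.

A tight step reads at most $N+1$ letters, and the stack never falls below its initial height during a step. So if $R$ can read $x$ from its initial state, then

$$\text{the stack height of } M' \text{ after } x \text{ exceeds } \frac{|x|-N}{N(N+1)}. \tag{3}$$

*Claim. If $u$ is lean and $u^{-1}L\ne\emptyset$, then the run of $M$ on $u$ has no block longer than $K$, and $u\notin L$.*

Suppose that there is a longer block. Take one that ends at the earliest input position and, subject to this, has the fewest moves. Write $u=u_1yu_2$, where $y\in[pXq]$ is its word. Then $K<|y|\le2K+1$, and the run before this block has no block longer than $K$.

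Let $y'$ be the least word of $[pXq]$. Fix a path of $R$ on $u$, and let the state reached after $u_1$ be the only accepting state. Apply Lemma 9(b), with $v=y'$, to the run before the block. We obtain a word $u_1^\circ$ of length at most $D(K+1)$ such that

- $R$ can read $u_1^\circ y$, and
- $u_1^\circ y$ leads $M$ to $q\gamma^\circ$, where $|\gamma^\circ|\le D$ and $L(q\gamma^\circ)\ne\emptyset$.

By (2), we have $u_1^\circ yt\in L$ for some $t$ with $|t|\le ND$. By (3), the stack height of $M'$ after $u_1^\circ y$ exceeds $(K-N)/(2N^2)\ge ND$. Since $M'$ is real-time, $u_1^\circ yt\notin L'$. This word has length at most $D(K+1)+2K+1+ND\le h$, a contradiction.

Finally, if $u\in L$, then the whole run of $M$ is a block. Hence $|u|\le K$, and so $u\in L'$. This is impossible for a lean word, which proves the claim.

Now let $w$ be the least word on which $L$ and $L'$ differ. A lean word is not in $L'$, and by the claim it is not in $L$. So $w$ is not lean. Let $x=x_0a$ be its shortest prefix that is not lean. There are three cases.

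*Case 1: $M'$ has no rule for $a$ after $x_0$.* Then $w\in L$, and the claim applies to $x_0$. Let $R$ accept in the mode of $M'$ after $x_0$, and apply Lemma 9(b) with $v=a$. Together with (2), this gives $u^\circ at\in L$ with $|t|\le N(D+2)$, where $M'$ cannot read $u^\circ a$. This word has length at most $h$, a contradiction.

*Case 2: $M'$ reads $x$, and the run contains a block that is not least.* Take an innermost such block. Let $v$ be its word, $u$ the input before it, and $v'$ the least word of its triple. Then $v'<v$ and $|v|\le2N+1$.

*Case 3: $M'$ reads $x$, and all blocks are least.* If the stack were empty after $x$, we would have $|x|\le N$ and $x\in L\cap L'$. Both languages are prefix-free, so they would agree on $w$. Hence the stack is nonempty, and the spine contains $N$ consecutive steps that store nothing. Let $v$ be the word of these steps and $u$ the input before them, so that $|v|\le N(N+1)$. Some mode repeats along these steps. Deleting the steps between the two occurrences gives a shorter word $v'$.

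In Cases 2 and 3 we have $w=uvt$, where $u$ is lean, $v'<v$ and $|v|\le3N^2$. From the mode of $M'$ after $u$, the words $v$ and $v'$ lead to the same configuration. By the minimality of $w$, exactly one of $uvt$ and $uv't$ lies in $L$.

The claim therefore applies to $u$. We can use Lemma 9(a), with $R$ accepting in that mode. As at the end of the proof of Theorem 10, we obtain a word of length at most $h+s_L(h)$ on which $L$ and $L'$ differ. ∎

For example, Proposition 7 and Theorem 11 show that a simple deterministic grammar and an inequivalent real-time DPDA, with any number of states, differ on a word of length polynomial in their sizes and thicknesses.

## 5. Teachability

We now turn short counterexamples into teaching sets. Two letters of $\Sigma$ serve as binary digits, so an example can spell the code of a DPDA. The adversary can add codes too, and the learner must not be misled by them.

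**Lemma 12** For every class $\mathcal C$ of DPDAs there is a learner with the following property. Let $M\in\mathcal C$ be $N$-bounded and let $\ell\ge N$. Suppose that every inequivalent $N$-bounded member of $\mathcal C$ differs from $M$ on a word of length at most $\ell$. Then $L(M)$ has a characteristic sample of $O(N^2)$ words, each of length at most $\ell$.

If membership in $\mathcal C$ is decidable in polynomial time, the learner is efficient with advice.

**Proof:** The learner is shown in Fig. 1. It uses fixed functions $g_{n,i}$ from codes to integers, which we choose below.

```
Procedure LEARN
INPUT: a sample S
OUTPUT: a DPDA
begin
  for n = 1, ..., ||S|| do
    V := the n-bounded members of C whose codes occur in S;
    for i = 1, ..., 72(n+1), while V is nonempty, do
      H := the member of V with least g_{n,i} (ties by code);
      if H is consistent with S then output H and terminate;
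      x := the least word of S that H misclassifies;
      V := the members of V whose least difference from H is x;
    end
  end
  output a DPDA accepting exactly the positive words of S;
end.
```

**Fig. 1** The learning algorithm

The *ideal run* for $L$ is the run in which $S$ consists of all words, labelled by $L$. In this run, each round keeps exactly those members of $V$ whose first error comes later than that of $H$.

*Choice of the functions.* Fix $n$. Regard the codes of length at most $n$ as distinct positive integers below $2^{n+1}$, and take a prime $P$ between $2^{n+1}$ and $2^{n+2}$. Let

$$g_{n,i}(c)=(a_ic+b_i)\bmod P,$$

where all $a_i,b_i$ are independent and uniform modulo $P$. The values of each $g_{n,i}$ are uniform and pairwise independent.

Fix an $n$-bounded target in $\mathcal C$, and consider one round of stage $n$ of its ideal run. Sort $V$ by the position of the first error, with correct automata last. Let $A$ consist of the first $\lfloor|V|/16\rfloor$ members. If $H\notin A$, then either the run terminates or $V$ shrinks to at most $15/16$ of its size.

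If $|V|<16$, then $A$ is empty. Otherwise put $\theta=\lceil2P/|V|\rceil$, so that $2/|V|\le\theta/P\le3/|V|$. Then:

- Some member of $A$ has a value below $\theta$ with probability at most $3/16$.
- By Chebyshev's inequality, no member of $V$ has a value below $\theta$ with probability at most $1/2$.

Hence $H\notin A$ with probability at least $5/16$, whatever happened in earlier rounds.

Count $V$ as empty after termination. Each round multiplies the expected size of $V$ by at most $251/256$, and $(251/256)^{36}<1/2$. The target stays in $V$ until termination. So the probability that $72(n+1)$ rounds pass without termination is below $2^{-(n+1)}$. There are fewer than $2^{n+1}$ targets, so one choice of the functions works for all of them. Fix such a choice for every $n$.

*The teaching set.* The ideal run for $L(M)$ terminates with a correct automaton by stage $N$, after $O(N^2)$ rounds. Let $T$ contain the codes of all its hypotheses $H$, all its counterexamples $x$, and one word of length $N$. All these words have length at most $\ell$.

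Let $S\supseteq T$ be a sample of $L(M)$. By induction on the rounds, the set $V$ in the run on $S$ is the ideal set restricted to the codes in $S$. It contains the ideal $H$, so this $H$ is chosen. If $H$ is wrong, its least error lies in $T$, so the ideal $x$ is chosen too. The two runs therefore have the same output.

*Running time.* Thickness can be computed in polynomial time, and the functions $g_{n,i}$ are part of the advice. It remains to test whether two automata agree on all words smaller than $x$. Take commuting variables $\xi_{k,a}$ and put

$$F_{H,x}=\sum_{w\in L(H),\ w<x}\ \prod_{k=1}^{|w|}\xi_{k,w_k}.$$

Distinct words give distinct monomials, so the test asks whether $F_{H,x}=F_{H',x}$.

This polynomial can be evaluated at an integer point in polynomial time. The set $\{w\mid w<x\}$ is a disjoint union of polynomially many sets $y\Sigma^m$. For each of them, set the variables that conflict with $y$ to zero. Then compute, for every triple and every interval of positions, the sum of the monomials of that triple's words on that interval. The rules give a recurrence for these sums, and determinism ensures that each word is counted once.

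For codes of length at most $n$ and $|x|\le m$, there are at most $B=2^{2n+2}|\Sigma|^{m+1}$ tests. A nonzero polynomial of degree at most $m$ vanishes at a random point with coordinates in $\{1,\dots,2mB\}$ with probability at most $1/(2B)$ [20]. Hence one point, with polynomially many bits, decides all these tests correctly. We add such a point to the advice for all $1\le n,m\le\|S\|$. ∎

**Theorem 13** There is one learner for all real-time DPDAs, efficient with advice, with the following property. The language $L$ of every $N$-bounded real-time DPDA has a characteristic sample of $O(N^2)$ words, each of length at most

$$h(N)+s_L(h(N)).$$

The learner's output is a real-time DPDA, and it is told neither $N$ nor $s_L$.

**Proof:** Apply Lemma 12 to the class of all real-time DPDAs, with $\ell$ given by Theorem 11. ∎

We finish by showing that the dependence on separation cannot be avoided.

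**Definition 14** A class $\mathcal C$ has *polynomial separation* if there is a polynomial $f$ such that $s_{L(M)}(j)\le f(N,j)$ for every $N$-bounded $M\in\mathcal C$ and every $j$.

Fix $a\in\Sigma$. The class is *closed under restarts* if there is a polynomial $p$ with the following property. For every $N$-bounded $M\in\mathcal C$, every word $x$ and every $k\ge|x|+2$, the language $a^k\cdot x^{-1}L(M)$ is accepted by a $p(N,k)$-bounded member of $\mathcal C$.

The class of all DPDAs and the class of real-time DPDAs are closed under restarts, also when the number of states is bounded. Indeed, the stack after $x$ has height less than $k$. With $k$ new stack symbols and no new states, an automaton can build this configuration while reading $a^k$. By (2), its thickness is at most $k(N+1)$. If $M$ cannot read $x$, the language is empty.

**Theorem 15** Let $\mathcal C$ be any class of DPDAs.

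1. If $\mathcal C$ has polynomial separation, then it has polynomial samples. If, in addition, membership in $\mathcal C$ is decidable in polynomial time, the learner is efficient with advice.
2. If $\mathcal C$ is closed under restarts and has polynomial samples, then it has polynomial separation.

**Proof:** (1) By Theorem 10, two inequivalent $N$-bounded members differ on a word of length at most $h(N)+f(N,h(N))$. Apply Lemma 12.

(2) Let $L$ be the language of an $N$-bounded member, and suppose $s_L(j)>0$. Choose $x,x'$ of length at most $j$ whose residuals first differ at length $s_L(j)$. The languages

$$a^{j+2}\cdot x^{-1}L\qquad\text{and}\qquad a^{j+2}\cdot x'^{-1}L$$

are distinct and agree on all words shorter than $s_L(j)$. Both are accepted by $p(N,j+2)$-bounded members of $\mathcal C$. By Lemma 3, the characteristic sample of one of them contains a word of length at least $s_L(j)$. Thus $s_L(j)$ is bounded by a polynomial in $N$ and $j$. ∎

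**Corollary 16** If two classes of DPDAs are closed under restarts and each has polynomial samples, then their union has polynomial samples.

**Proof:** Both classes have polynomial separation, and so does their union. ∎

## 6. Conclusions

For DPDAs accepting by empty stack, we have obtained the following results.

- Size and thickness do not bound teaching sets polynomially, even for stack uniform automata with two states. For real-time automata with one state they do.
- Two inequivalent $N$-bounded DPDAs differ on a word of length at most $h(N)$ plus the larger of their separations at $h(N)$, for a fixed polynomial $h$. If one of them is real-time, only the separation of the other is needed.
- A class closed under restarts has teaching sets polynomial in size and thickness if and only if it has polynomial separation.
- All real-time DPDAs can be taught to one learner, running in polynomial time with advice, with examples polynomial in the target's size, thickness and separation.

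We do not know whether the advice can be removed, or whether the teacher can be made to run in polynomial time.
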